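# The cost of Bayes factors for nonparametric hierarchical mixtures using the weighted Chinese restaurant algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many draws the generalized weighted Chinese restaurant (GWCR) algorithm needs to estimate the marginal density of $n$ observations. The kernel is an exponential family with $d$ parameters in a compact box, for instance the shape–rate gamma family. When the data come from the model and are processed in random order, the algorithm improves on plain sampling from the prior by only a power of $n$, whose exponent we find. For identifiable finite mixtures it therefore needs $n^{\operatorname{tr}(F)/2+o(1)}$ draws, where $F$ is the missing information matrix of the EM algorithm. For Dirichlet and normalized generalized gamma mixtures no polynomial number of draws suffices. We also justify the practice of permuting the data. With it, $\exp\{C(\log n)^{d+1}\}$ draws suffice for Dirichlet mixtures on every data set whose sufficient statistics are $O(\log n)$. With gamma kernels and sorted data from the model, exponentially many are needed. For generalized gamma index $\sigma\in(0,1)$, the logarithm of the worst-case cost over such data sets has exact order $n^{\sigma/(1+\sigma)}$.

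**Keywords:** Bayes factor, missing information, mixture models, normalized generalized gamma process, sequential importance sampling.

**AMS Mathematics Subject Classification:** 62F15, 62G07, 65C05.

## 1 Introduction

Argiento, Guglielmi and Pievatolo (2008) choose the parameters $(\sigma,\kappa)$ of a normalized generalized gamma (NGG) mixture by minimizing a Bayes factor over a grid. They compute each marginal density with the GWCR algorithm of Ishwaran and James (2003), and they remark that a random permutation of the data can reduce the variance of the importance weights. This paper asks how many draws that computation needs. It also asks how much is gained by letting the data guide the allocations, and how much by the permutation.

The algorithm descends from sequential imputation (Kong, Liu and Wong, 1994; Liu, 1996) and from its collapsed versions (Lo, Brunner and Chan, 1996; MacEachern, Clyde and Liu, 1999). Numerical comparisons are given by Basu and Chib (2003) and by Hairault, Robert and Rousseau (2022). We know of no published rate for its cost as $n$ grows. The closest theory is due to Chatterjee and Diaconis (2018), who show that the sample size of an importance sampler is governed by the size of the weight under the target distribution. Alimohammadi, Diaconis, Roghani and Saberi (2021) use this to bound the cost of a randomly ordered sequential sampler for perfect matchings. We follow the same principle, so our task is to find the size of the GWCR weight under the posterior.

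Throughout, the kernel is an exponential family and the mean measure $P_0$ lives on a compact box. The model of Argiento *et al.* (2008) is covered once their $P_0$ is truncated.

Our benchmark is the estimator that averages the likelihood over draws of the mixing measure $P$ from its prior. For data generated by the model, the two importance weights differ by a factor $n^{\gamma(P)+o(1)}$. The exponent $\gamma(P)$ is explicit and bounded, and its formula does not involve $(\sigma,\kappa)$. In an identifiable finite mixture with $D$ parameters the benchmark costs $n^{D/2+o(1)}$ draws, as suggested by the expansion of Clarke and Barron (1990). The GWCR algorithm then replaces $D$ by the trace of the missing information matrix of Dempster, Laird and Rubin (1977). In an NGG mixture the benchmark is superpolynomial, and hence so is the GWCR algorithm.

The permutation step gives a guarantee that does not assume the data come from the model. Its proof rests on an inequality for betting on a shuffled deck, which borrows the uniform mixture of Cover (1991) and the shrinking argument of Blum and Kalai (1999). One consequence concerns any grid that contains a Dirichlet process. If the sufficient statistics are $O(\log n)$, a nearly best-fitting $(\sigma,\kappa)$ is found at quasi-polynomial cost, although single Bayes factors on the grid can be far more expensive.

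Section 2 describes the model and the estimators. Section 3 treats data generated by the model, Section 4 the permutation step, and Section 5 model selection. Section 6 specializes to gamma kernels. Proofs are in the Appendix.

## 2 Hierarchical mixtures and the GWCR algorithm

We consider the model

$$V_i\mid\theta_i\overset{ind}{\sim}k(\cdot;\theta_i),\qquad \theta_i\mid P\overset{iid}{\sim}P,\qquad P\sim q. \tag{1}$$

Write $g_P(v)=\int k(v;\theta)P(d\theta)$ and $L(P)=\prod_{i\le n}g_P(v_i)$. The marginal density of the data is $m=m(\underline v)=\int L(P)\,q(dP)$.

### 2.1 Kernels and mixing measures

The following assumptions are in force throughout. The kernel

$$k(v;\theta)=h(v)\exp\{\theta\cdot S(v)-A(\theta)\}$$

is a minimal exponential family of Lebesgue densities on an open interval, with distribution function $K(v;\theta)$. The function $h$ is positive and continuous, and $S$ is continuous and one-to-one. The set $\Theta\subset\mathbb R^d$ is a nondegenerate compact box in the interior of the natural parameter space. The measure $P_0$ has a positive continuous density on $\Theta$. We put

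$$I(\theta)=\nabla^2A(\theta),\qquad \chi(v;\theta)=\{S(v)-\nabla A(\theta)\}^\top I(\theta)^{-1}\{S(v)-\nabla A(\theta)\}.$$

The mixing measure is $P=\sum_jP_j\delta_{\tau_j}$, where the $\tau_j$ are i.i.d. from $P_0$ and independent of the weights. We allow two kinds of prior.

* *NGG mixtures.* Here $P=\mu/T$ and $T=\mu(\Theta)$, where $\mu$ is completely random with Lévy intensity $\kappa s^{-1-\sigma}e^{-s}ds\,P_0(d\theta)/\Gamma(1-\sigma)$, with $0\le\sigma<1$ and $\kappa>0$. The Laplace exponent of $T$ is $\Psi(u)=\kappa\{(1+u)^\sigma-1\}/\sigma$. For $\sigma=0$ it is $\kappa\log(1+u)$, and $P$ is a Dirichlet process. We write $m(\underline v;\sigma,\kappa)$ for the marginal.
* *Finite mixtures.* There are $H\ge2$ atoms with Dirichlet$(a,\dots,a)$ weights. In this case we set $\sigma=-a$.

### 2.2 Predictive distributions

Let $\pi_r$ be the partition generated by the ties among $\theta_1,\dots,\theta_r$. It has $n(\pi_r)$ blocks $C_j$, of sizes $n_j$. Given $\pi_r$, the distinct values $\psi_j$ are i.i.d. from $P_0$. Let $\hat g_C(v)$ be the posterior mean of $k(v;\theta)$ under the prior $P_0$, given the observations in a block $C$. If $\mathcal F_r$ is generated by $V_1,\dots,V_r$ and $\pi_r$, then

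$$\hat g_r(v):=\mathbb E\{g_P(v)\mid\mathcal F_r\}=w_0\,g_{P_0}(v)+w_1\sum_j(n_j-\sigma)\hat g_{C_j}(v),\qquad \hat g_0=g_{P_0}, \tag{2}$$

where $w_0+w_1\{r-\sigma n(\pi_r)\}=1$. For finite mixtures $w_1=1/(r+Ha)$.

For NGG mixtures let $U_r=\Gamma_r/T$, with $\Gamma_r$ an independent gamma$(r,1)$ variable. By James, Lijoi and Prünster (2009), $(\pi_r,U_r)$ has density

$$\frac{u^{r-1}e^{-\Psi(u)}}{\Gamma(r)(1+u)^r}\prod_j\kappa(1+u)^\sigma\frac{\Gamma(n_j-\sigma)}{\Gamma(1-\sigma)}. \tag{3}$$

Comparing (3) at $r$ and $r+1$ gives

$$w_1=\frac1r\,\mathbb E\Big(\frac{U_r}{1+U_r}\,\Big|\,\pi_r\Big),\qquad w_0=\frac\kappa r\,\mathbb E\{U_r(1+U_r)^{\sigma-1}\mid\pi_r\}. \tag{4}$$

### 2.3 Two estimators of the marginal density

The GWCR algorithm places observation $r+1$ in a new block or in $C_j$, with probabilities proportional to the corresponding terms of (2) at $v_{r+1}$. It returns a partition $\pi$ with law $Q$, and the weight

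$$\Lambda(\pi)=\prod_{r=1}^n\hat g_{r-1}(v_r).$$

If $\nu$ is the posterior law of the partition, then $Q(\pi)\Lambda(\pi)=m\,\nu(\pi)$. So $W=\Lambda/m$ is the density of $\nu$ with respect to $Q$. The *permuted* algorithm processes the data in an independent, uniformly random order at each draw. Its target is the product of $\nu$ and the uniform law on orders.

The *prior sampler* draws $P$ from $q$ and returns $L(P)$. Its normalized weight $W_0=L(P)/m$ is the density of the posterior of $P$ with respect to $q$.

For either method, $\hat m_B$ is the average of $B$ independent outputs. We say that $B_n$ draws **suffice** if $\hat m_{B_n}/m\to1$ in probability, and that they **fail** if $\hat m_{B_n}/m\to0$ in probability. The number $B_n$ may depend on the data. When the data are random, the probability includes their randomness.

## 3 Data generated by the model

In this section $(P,\theta_i,V_i)$ follow (1), and $\Lambda$ is evaluated at the true partition $\pi_n$. Given the data, $\pi_n$ and $P$ are draws from the targets of the two samplers. Define

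$$\gamma(P)=\frac12\left[\iint\frac{k(v;\theta)^2}{g_P(v)}\{1+\chi(v;\theta)\}\,P(d\theta)\,dv-1\right]. \tag{5}$$

For every $P$,

$$0\le\gamma(P)\le\gamma^*:=\frac12\int\sup_\theta\big[k(v;\theta)\{1+\chi(v;\theta)\}\big]dv<\infty .$$

**Proposition 1.** *For any NGG or finite mixture, with data from the model in their original order or in a uniformly random order,*

$$\frac{\log W_0-\log W}{\log n}\longrightarrow\gamma(P)\quad\text{in }L^1 .$$

To turn this into an exact comparison of sample sizes, $\gamma(P)$ must be estimable. We use the following condition.

**(I)** The map $P\mapsto g_P$ is one-to-one on a Borel set of prior probability one.

For $d=1$ this holds by uniqueness of Laplace transforms. Section 6 verifies it for gamma kernels. Under (I), $P$ is almost surely a measurable function of $(V_i)_{i\ge1}$. Martingale convergence then gives $\gamma_n:=\mathbb E\{\gamma(P)\mid V_1,\dots,V_n\}\to\gamma(P)$ almost surely.

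**Corollary 1.** *Let the data come from the model, and let $\varepsilon>0$.*

*(a) If $B_n$ draws suffice for the permuted GWCR algorithm, then $\lceil B_nn^{\gamma^*+\varepsilon}\rceil$ draws suffice for the prior sampler. Under (I), $\gamma^*$ can be replaced by $\gamma_n$.*

*(b) Under (I), if $B_n$ draws suffice for the prior sampler, then $\lceil B_nn^{-\gamma_n+\varepsilon}\rceil$ draws suffice for the permuted GWCR algorithm.*

A finite mixture has $D=Hd+H-1$ parameters. Let $I_o$ and $I_c$ be the Fisher information matrices of one observation without and with its component label. The missing information matrix is $F=\mathrm{Id}-I_c^{-1}I_o$.

**Proposition 2.** *Let the data come from the model, and use the permuted GWCR algorithm.*

*(a) For every NGG mixture, including $\sigma=0$, and every $b>0$, $\lceil n^b\rceil$ draws fail.*

*(b) For a finite mixture satisfying (I), $\log W/\log n$ converges in probability to*

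$$\beta(P)=\frac12\operatorname{tr}F=\frac12\sum_{j=1}^H\int\Big\{1-\frac{P_jk(v;\tau_j)}{g_P(v)}\Big\}\{1+\chi(v;\tau_j)\}\,k(v;\tau_j)\,dv>0. \tag{6}$$

*The statistic $\beta_n=D/2-\gamma_n$ converges to $\beta(P)$. For every $\varepsilon>0$, $\lceil n^{\beta_n+\varepsilon}\rceil$ draws suffice and $\lceil n^{\beta_n-\varepsilon}\rceil$ draws fail.*

**Remark 1.** The largest eigenvalue of $F$ is the large-sample convergence rate of the EM algorithm. By (6), the sum of the same eigenvalues is twice the cost exponent of the GWCR algorithm.

## 4 The permutation step

The next bound treats the data as fixed. Its only restriction on them is that, for some constant $R$,

$$\max_{i\le n}|S(v_i)|\le R\log n. \tag{7}$$

**Proposition 3.** *Fix $R$ and $\kappa_0>0$. There is a constant $C$, depending only on these, the kernel and $P_0$, with the following property. For all $n\ge2$, all data satisfying (7), and every prior of Section 2.1, the permuted GWCR weight satisfies*

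$$\mathbb E(\Lambda^2)\le\exp\{C(\log n)^{d+1}\}\;m(\underline v)\;m(\underline v;0,\kappa_0). \tag{8}$$

*For an NGG mixture there is also a constant $C'$, which may depend on $(\sigma,\kappa)$, such that*

$$\mathbb E(W^2)\le\exp\{C'(\log n)^{d+1}+C'n^{\sigma/(1+\sigma)}\}. \tag{9}$$

For Dirichlet mixtures the relative variance is thus at most quasi-polynomial on all such data sets. For data from the model, a quasi-polynomial number of draws suffices at every $\sigma$.

**Corollary 2.** *For data from any NGG or finite mixture model, $\lceil\exp\{C(\log n)^{d+1}\}\rceil$ permuted draws suffice when $C$ is large enough.*

This is false for sorted data. We show it under the following condition.

**(S)** There are $\theta^\circ\in\Theta$ and a point $v^\circ$ of the sample space such that, for all $v<v^\circ$, $\theta^\circ$ is the unique maximizer of $k(v;\cdot)$ on $\Theta$.

**Proposition 4.** *Assume (S), and let the data come from any NGG or finite mixture model. If the GWCR algorithm processes them in increasing order, then every deterministic sequence $B_n=e^{o(n)}$ fails.*

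The second term in (9) has the right order. As in Ascolani, Lijoi, Rebaudo and Zanella (2023), constant data provide a tractable test case.

**Proposition 5.** *Consider an NGG mixture with $0<\sigma<1$, and let $v_1=\dots=v_n=v$ for a fixed $v$. Then every sequence $B_n=\exp\{o(n^{\sigma/(1+\sigma)})\}$ fails for the GWCR algorithm.*

## 5 Best-fit parameters via estimated Bayes factors

The Bayes factor of Argiento *et al.* (2008) is $BF(\sigma,\kappa)=L(P_0)/m(\underline v;\sigma,\kappa)$. Proposition 5 shows that a single value can be very expensive. By (8), however, this happens only where the model fits much worse than a Dirichlet mixture. Such points do not affect the minimization.

**Corollary 3.** *Let $G$ be a finite grid of pairs $(\sigma,\kappa)$ that contains $(0,\kappa_0)$. Let the data satisfy (7), let $0<\varepsilon<1/2$, and let $C$ be the constant in (8). At each grid point use*

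$$B\ge|G|\,\varepsilon^{-3}\exp\{C(\log n)^{d+1}\}$$

*permuted draws. With probability at least $1-\varepsilon$, any minimizer $(\hat\sigma,\hat\kappa)$ of the estimated Bayes factor satisfies*

$$BF(\hat\sigma,\hat\kappa)\le(1-2\varepsilon)^{-1}\min_GBF .$$

## 6 Illustration with gamma kernels

For shape $\vartheta_1$ and rate $\vartheta_2$ we have $d=2$, $h(v)=1/v$ and $S(v)=(\log v,-v)$. For small $v$, the function $\log k(v;\cdot)$ decreases strictly in $\vartheta_1$ and increases strictly in $\vartheta_2$ throughout the box. So (S) holds, with $\theta^\circ$ a corner of $\Theta$.

To verify (I), write $vg_P(v)=\sum_jc_jv^{a_j}e^{-b_jv}$, where $\tau_j=(a_j,b_j)$ and the $c_j>0$ are summable. This is an entire function of $z=\log v$. Its values at $z+2\pi il$, $l\in\mathbb Z$, are the Fourier coefficients of the measure

$$\sum_jc_jv^{a_j}e^{-b_jv}\,\delta_{a_j\bmod1}$$

on the circle. The fractional parts of the $a_j$ are almost surely distinct. In that case $g_P$ determines each term $c_jv^{a_j}e^{-b_jv}$, and hence $P$.

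All the results above therefore apply. For data from an NGG gamma mixture, the permuted algorithm needs more than any power of $n$ and at most $\exp\{C(\log n)^3\}$ draws. The sorted algorithm needs exponentially many.

For a finite mixture of three gamma densities, $D=8$ and the prior sampler needs $n^{4+o(1)}$ draws. The GWCR exponent (6) is a weighted sum of misallocation probabilities. It is small for well separated components, and it tends to $3$ as the components coalesce.

We have not treated an untruncated $P_0$ or samplers with resampling steps. The exact superpolynomial order in Proposition 2(a) also remains open.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Put $b(v)=1+|S(v)|$ and $k^*(v)=\sup_\theta k(v;\theta)$. For all mixing measures $P,P'$ and all $p>0$,

$$|\nabla_\theta\log k(v;\theta)|\le Cb(v),\qquad \Big|\log\frac{g_P(v)}{g_{P'}(v)}\Big|\le Cb(v),\qquad\int b^pk^*\,dv<\infty. \tag{10}$$

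For the last bound, note that $\theta\cdot S(v)$ is maximized at a vertex of $\Theta$. Hence $k^*$ is at most a constant times the sum of the kernels at the vertices. Under each of those kernels $|S|$ has an exponential moment.

The first lemma is a version of Theorem 1.1 of Chatterjee and Diaconis (2018).

**Lemma 1.** *Let $W$ be the normalized weight of either sampler, evaluated at a draw from its target. If $W/B_n\to0$ in probability, then $B_n$ draws suffice. If $W/B_n\to\infty$ in probability, they fail. If they suffice, then $W/B_n$ is bounded in probability.*

*Proof.* Condition on the data, fix $s>0$, and let $p$ be the target probability of $\{W>sB\}$. Write $\hat m_B/m=Y+Y'$, where $Y$ collects the draws with weight at most $sB$. Then $\mathbb EY=1-p$, $\operatorname{Var}Y\le s$ and $\mathbb EY'=p$. By Markov's inequality and a union bound, $\mathbb P(Y'\ne0)\le1/s$. Since $\hat m_B/m$ has mean one,

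$$\mathbb E|\hat m_B/m-1|=2\,\mathbb E(1-\hat m_B/m)_+\ge2\,\mathbb E\{(1-Y)1_{Y'=0}\}.$$

Therefore

$$2p-2/s\le\mathbb E|\hat m_B/m-1|\le2p+\sqrt s .$$

Now average over the data. For nonnegative variables with mean one, the middle term tends to $0$ exactly when they tend to $1$ in probability, and to $2$ exactly when they tend to $0$. The three claims follow because $s$ is arbitrary. □

**Proof of Proposition 1.** By exchangeability it is enough to treat the original order. We have

$$\log W_0-\log W=\sum_{r=0}^{n-1}\log\frac{g_P(V_{r+1})}{\hat g_r(V_{r+1})}. \tag{11}$$

Let $\varphi(x,y)=x\log(x/y)-x+y$, and put $\lambda=|\log(x/y)|$. Comparing the two sides as $x/y$ tends to $0$, $1$ and $\infty$ shows that

$$\varphi(x,y)\le C(1+\lambda)(\sqrt x-\sqrt y)^2,\qquad x\lambda^2\le C(1+\lambda)\varphi(x,y). \tag{12}$$

In Steps 1–4 the point $v$ is fixed and omitted from the notation. Define

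$$f(\theta)=k(v;\theta),\qquad \tilde g_r=\frac1r\sum_{i\le r}f(\theta_i),\qquad\bar g_r=\mathbb E(\tilde g_r\mid\mathcal F_r)=\frac1r\sum_jn_j\hat g_{C_j}.$$

*Step 1: an integrable bound.* Given $\mathcal F_r$, the $\psi_j$ are independent. The law of $\psi_j$ is proportional to $\exp\{\theta\cdot\sum_{i\in C_j}S(V_i)-n_jA(\theta)\}P_0(d\theta)$.

By Brascamp and Lieb (1976), a density proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\ge t\,\mathrm{Id}$, satisfies $\operatorname{Var}u\le t^{-1}\mathbb E|\nabla u|^2$ for smooth $u$. Here $A$ is strongly convex on $\Theta$, and the density of $P_0$ is bounded above and below. Hence

$$\operatorname{Var}\{u(\psi_j)\mid\mathcal F_r\}\le\frac C{n_j}\,\mathbb E\{|\nabla u(\psi_j)|^2\mid\mathcal F_r\}. \tag{13}$$

Since $|\nabla f|^2\le Cb^2k^*f$, we get $\operatorname{Var}(\tilde g_r\mid\mathcal F_r)\le Cb^2k^*\bar g_r/r$. Also $\operatorname{Var}(\tilde g_r\mid P)\le k^*g_P/r$. Thus

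$$\mathbb E(\sqrt{g_P}-\sqrt{\bar g_r})^2\le2\,\mathbb E\frac{(\tilde g_r-g_P)^2}{g_P}+2\,\mathbb E\frac{(\tilde g_r-\bar g_r)^2}{\bar g_r}\le\frac{Cb^2k^*}r .$$

The conditional mean $\hat g_r$ minimizes $y\mapsto\mathbb E\{\varphi(g_P,y)\mid\mathcal F_r\}$. By (10) and (12), with $C$ independent of $v$,

$$\mathbb E\varphi(g_P,\hat g_r)\le\mathbb E\varphi(g_P,\bar g_r)\le Cb^3k^*/r. \tag{14}$$

In Steps 2–4 the constants may depend on $v$.

*Step 2: removing the prior weights.* Put $\delta_r=1-rw_1\in[0,1]$, so that $w_0=\delta_r+\sigma w_1n(\pi_r)$. By (2),

$$\hat g_r-\bar g_r=\delta_r(g_{P_0}-\bar g_r)+\sigma w_1\sum_j(g_{P_0}-\hat g_{C_j}).$$

For finite mixtures $\delta_r=O(1/r)$. For NGG mixtures, (4) gives $\delta_r=\mathbb E\{(1+U_r)^{-1}\mid\pi_r\}$, so $\mathbb E\delta_r^2\le\mathbb ET^2\,\mathbb E\Gamma_r^{-2}=O(r^{-2})$.

Given $\pi_r$, the terms of the last sum are independent, bounded and centered. Its contribution therefore has second moment at most $C\,\mathbb En(\pi_r)/r^2$. This is $o(1/r)$ because $P$ is discrete. Hence $r\,\mathbb E(\hat g_r-\bar g_r)^2\to0$.

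*Step 3: linearization within blocks.* Let

$$\xi_i=f(\theta_i)+\nabla f(\theta_i)^\top I(\theta_i)^{-1}\{S(V_i)-\nabla A(\theta_i)\}.$$

Consider one block $C$ of size $\ell$, with parameter $\theta\sim P_0$. Let $\bar\xi_C$ be the average of its $\xi_i$, and put $\eta(\ell)=\ell\,\mathbb E(\hat g_C-\bar\xi_C)^2$. We claim that $\eta$ is bounded and tends to zero.

Put $Z=\ell^{-1/2}\sum_{i\in C}\{S(V_i)-\nabla A(\theta)\}$. In the local parameter $x=\sqrt\ell(\theta'-\theta)$, the likelihood is proportional to

$$\exp\big[x\cdot Z-\ell\{A(\theta+x/\sqrt\ell)-A(\theta)-\nabla A(\theta)\cdot x/\sqrt\ell\}\big].$$

The subtracted term is at least $c|x|^2$ and tends to $x^\top I(\theta)x/2$. For interior $\theta$, dominated convergence applies uniformly over bounded $Z$. It gives

$$\sqrt\ell\{\hat g_C-f(\theta)\}=\nabla f(\theta)^\top I(\theta)^{-1}Z+o_P(1).$$

In other words, $\sqrt\ell(\hat g_C-\bar\xi_C)\to0$ in probability. Applying (13) to $f$ and then to $(f-\hat g_C)^2$ gives $\mathbb E\{\hat g_C-f(\theta)\}^4\le C/\ell^2$. The average $\bar\xi_C-f(\theta)$ satisfies the same bound. Uniform integrability proves the claim.

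Given $\pi_r$, the variables $\hat g_{C_j}-\bar\xi_{C_j}$ are independent and centered. So, with $\bar\xi_r=r^{-1}\sum_{i\le r}\xi_i$,

$$r\,\mathbb E(\bar g_r-\bar\xi_r)^2=\mathbb E\sum_j\frac{n_j}r\,\eta(n_j).$$

By exchangeability, the right side is the mean of $\eta$ at the size of the block containing observation 1. That size tends to infinity almost surely, so the right side tends to zero.

*Step 4: logarithmic averaging.* Let $Z_r=\sqrt r(\bar\xi_r-g_P)$. Steps 2 and 3 show that $\sqrt r(\hat g_r-g_P)-Z_r\to0$ in $L^2$. Given $P$, the $\xi_i$ are i.i.d. They have mean $g_P$, uniformly bounded fourth moment, and variance

$$\Sigma_P(v)=\int k(v;\theta)^2\{1+\chi(v;\theta)\}P(d\theta)-g_P(v)^2. \tag{15}$$

Both $g_P$ and $\hat g_r$ lie in a fixed compact subset of $(0,\infty)$. There $\varphi(x,y)=(x-y)^2/(2x)+O(|x-y|^3)$. As the $Z_r^2$ are uniformly integrable, it follows that

$$r\,\varphi(g_P,\hat g_r)-\frac{Z_r^2}{2g_P}\to0\quad\text{in }L^1 .$$

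For $r\le s$ we have $\operatorname{Cov}(Z_r^2,Z_s^2\mid P)=(r/s)\operatorname{Var}(Z_r^2\mid P)\le Cr/s$. So $\sum_{r<n}Z_r^2/r$ has conditional variance $O(\log n)$. Consequently

$$\frac1{\log n}\sum_{r=1}^{n-1}\varphi\{g_P(v),\hat g_r(v)\}\to\frac{\Sigma_P(v)}{2g_P(v)}\quad\text{in }L^1. \tag{16}$$

*Step 5: conclusion.* By (10), (14) and the bound $\Sigma_P/g_P\le Cb^2k^*$, we may integrate (16) over $v$. The right side integrates to $\gamma(P)$. The integral of the $r$th term on the left is the conditional mean, given $P$ and $\mathcal F_r$, of the $r$th term of (11).

The remainders are martingale differences. By (10), (12) and (14), the $r$th has second moment at most

$$\mathbb E\int g_P\log^2(g_P/\hat g_r)\,dv\le\frac Cr\int b^4k^*\,dv .$$

Their sum is $O(\sqrt{\log n})$ in $L^2$. The term $r=0$ of (11) is integrable by (10) and does not depend on $n$. □

**Proof of Corollary 1.** By Proposition 1, $W_0=Wn^{\gamma(P)+o_P(1)}$. If $B_n$ draws suffice for one sampler, its weight divided by $B_n$ is bounded in probability, by Lemma 1. The other weight, divided by the stated number of draws, then tends to zero in probability. Apply Lemma 1 again. □

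**Proof of Proposition 2.** Let $G_P$ be the distribution function of $g_P$. Suppose that $X=(G_P(x_1),\dots,G_P(x_p))$ has a Lebesgue density $f_X$ under the prior. Let $\hat X$ be the empirical distribution function at the same points, and consider

$$E_M=\{f_X(X)\le M,\ |\hat X-X|\le Mn^{-1/2}\}.$$

Its probability tends to one as $M\to\infty$, uniformly in $n$. If $P$ and the data were independent, its probability would be at most $M(2M)^pn^{-p/2}$. Their actual joint law has density $W_0$ with respect to the product of the marginals. Hence

$$\mathbb P(W_0\le\varepsilon n^{p/2},\,E_M)\le\varepsilon M(2M)^p ,$$

and so

$$n^{p/2}/W_0\ \text{ is bounded in probability.} \tag{17}$$

(a) Since $S$ takes infinitely many values, the functions $k(v;\cdot)$ span an infinite-dimensional space. So do the functions $K(v;\cdot)$, because a finite-dimensional span would contain their derivatives in $v$. For any $p$, choose $x_1,\dots,x_p$ such that $1,K(x_1;\cdot),\dots,K(x_p;\cdot)$ are linearly independent.

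Put $\mathbf K(\theta)=(K(x_l;\theta))_{l\le p}$. Its partial derivatives, taken over all interior points of $\Theta$, span $\mathbb R^p$. Condition on the weights and on $(\tau_j)_{j>p}$. The analytic map

$$(\tau_1,\dots,\tau_p)\mapsto\sum_{j\le p}P_j\mathbf K(\tau_j)$$

then has rank $p$ somewhere, and hence almost everywhere. So $X$ is absolutely continuous, and (17) holds for every $p$. As $\gamma(P)\le\gamma^*$, Proposition 1 gives $W/n^b\to\infty$ in probability. Lemma 1 applies.

(b) Let $\phi\in\mathbb R^D$ be the parameter of the finite mixture. Let $p$ be the largest dimension, over $\phi$, of the span of the gradients $\nabla_\phi G_P(x)$ as $x$ varies. Choose $x_1,\dots,x_p$ whose gradients are independent at one point. By analyticity they are independent almost everywhere.

Suppose that $p<D$, and take such a point with distinct atoms. Near it, complete $G_P(x_1),\dots,G_P(x_p)$ to a coordinate system. By maximality of $p$, every $G_P(x)$ depends only on the first $p$ coordinates. By Fubini's theorem this contradicts (I). So $p=D$, the vector $X$ is absolutely continuous, and (17) holds with $p=D$.

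For the reverse bound, condition on the true $\phi$. The ball of radius $n^{-1/2}$ about $\phi$ has prior mass at least $c(\phi)n^{-D/2}$. Near $\phi$, the second derivatives of $\log g_P(v)$ are bounded by $C(\phi)b(v)^2$. The score of the sample is $O_P(\sqrt n)$, so the log-likelihood varies by $O_P(1)$ over the ball. Thus $W_0=O_P(n^{D/2})$. Proposition 1 now gives $\log W/\log n\to D/2-\gamma(P)$.

The matrix $I_c$ is block diagonal, with a multinomial block for the weights and blocks $P_jI(\tau_j)$. Hence $\nabla_\phi g_P(v)^\top I_c^{-1}\nabla_\phi g_P(v)$ equals $\Sigma_P(v)$ in (15), and

$$\operatorname{tr}(I_c^{-1}I_o)=\int\frac{\Sigma_P}{g_P}\,dv=2\gamma(P).$$

Therefore $D/2-\gamma(P)=\operatorname{tr}(F)/2$. The second expression in (6) follows from $\int(1+\chi)k\,dv=1+d$. Lemma 1 completes the proof. □

The next lemma is the betting inequality behind Proposition 3.

**Lemma 2.** *Let $\mathcal C\subset[0,\infty)^n$ be compact and convex, with affine dimension $\Delta$. Let $\rho$ be a uniformly random permutation of $\{1,\dots,n\}$. Suppose that $x^{(r)}\in\mathcal C$ depends only on $\rho(1),\dots,\rho(r-1)$. Then*

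$$\mathbb E\prod_{r=1}^nx^{(r)}_{\rho(r)}\le\binom{n+\Delta}{\Delta}\max_{y\in\mathcal C}\prod_{i=1}^ny_i .$$

*Proof.* Let $\lambda$ be the uniform probability on $\mathcal C$. For $J\subset\{1,\dots,n\}$, put $\Phi(J)=\int\prod_{i\in J}y_i\,\lambda(dy)$. Fix $x\in\mathcal C$ and $0\le t<1$. The map $y\mapsto(1-t)y+tx$ sends $\mathcal C$ into itself and has Jacobian $(1-t)^\Delta$. So

$$\int\prod_{i\in J}\{(1-t)y_i+tx_i\}\,\lambda(dy)\le(1-t)^{-\Delta}\Phi(J).$$

There is equality at $t=0$. Comparing derivatives there gives

$$\frac1{|J|}\sum_{i\in J}x_i\,\Phi(J\setminus\{i\})\le\Big(1+\frac\Delta{|J|}\Big)\Phi(J).$$

Let $J_r$ be the set of indices not drawn in the first $r$ steps, and put $Y_r=\Phi(J_r)\prod_{s\le r}x^{(s)}_{\rho(s)}$. The last display shows that $\mathbb EY_r\le\{1+\Delta/(n-r+1)\}\,\mathbb EY_{r-1}$. The product of these factors is $\binom{n+\Delta}\Delta$. Finally, $Y_n$ is the product in the statement, and $Y_0\le\max_{\mathcal C}\prod_iy_i$. □

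**Lemma 3.** *Consider an NGG mixture, and put $s=n^{\sigma/(1+\sigma)}$. If $n\ge2$, (7) holds, and $P^*$ is a probability on $\Theta$ with $M\le n+1$ atoms, then*

$$m(\underline v;\sigma,\kappa)\ge L(P^*)\exp\{-CM\log n-Cs\}.$$

*Proof.* Write $P^*=\sum_lp_l\delta_{\theta_l^*}$. The ball of radius $n^{-2}$ about each $\theta_l^*$ has $P_0$-mass at least $cn^{-2d}$. We can therefore choose, one after another, disjoint subsets $A_l$ of these balls with $P_0(A_l)=cn^{-2d}/M$. By (7) and (10), $k(v_i;\theta)\ge e^{-C/n}k(v_i;\theta_l^*)$ for $\theta\in A_l$.

Consider the disjoint regions

$$E_l=[s(p_l+1/n),\,s(p_l+2/n)]\times A_l .$$

The Lévy measure of $E_l$ lies between $n^{-C}e^{-sp_l}$ and $C$. So the event $E$ that each region contains exactly one jump of $\mu$ has probability at least $n^{-CM}e^{-s}$.

Let $T'\le T$ be the total mass of the jumps outside the regions. It is independent of $E$. On $E$,

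$$g_P(v_i)\ge\frac{e^{-C/n}g_{P^*}(v_i)}{1+2M/n+T'/s}.$$

Multiplying over $i$ and taking expectations gives

$$m\ge L(P^*)\,e^{-C-2M}\,\mathbb P(E)\,e^{-\Psi(n/s)} .$$

If $\sigma>0$ then $\Psi(n/s)\le\kappa s/\sigma$. If $\sigma=0$ then $\Psi(n/s)=\kappa\log(1+n)$. □

**Proof of Proposition 3.** We reduce the dimension by polynomial approximation, as in Ghosal and van der Vaart (2001). Let $e_p$ be the Taylor polynomial of degree $p$ of the exponential function. It satisfies

$$|e^{-z}e_p(z)-1|\le e^{2|z|}|z|^{p+1}/(p+1)! .$$

By (7), $|\theta\cdot S(v_i)|\le C\log n$. So for some $p=O(\log n)$, each function

$$\tilde k_i(\theta)=h(v_i)e^{-A(\theta)}e_p\{\theta\cdot S(v_i)\}$$

approximates $k(v_i;\theta)$ with relative error at most $1/(2n)$.

Let $\mathcal C$ be the convex hull of the vectors $(\tilde k_i(\theta))_{i\le n}$, $\theta\in\Theta$. It is compact. It lies in the span of the vectors $(h(v_i)S(v_i)^\alpha)_{i\le n}$, over multi-indices with $|\alpha|\le p$. Its dimension thus satisfies $\Delta\le\min\{n,C(\log n)^d\}$. By Carathéodory's theorem, there is a $P^*$ with at most $\Delta+1$ atoms such that $\max_{\mathcal C}\prod_iy_i\le2L(P^*)$.

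Fix a partition $\pi$, and let $\Lambda_\rho(\pi)$ be its weight in the order $\rho$. By (2), the density $\hat g_{r-1}$ equals $g_{P'}$ for a probability $P'$ determined by $\rho(1),\dots,\rho(r-1)$. Apply Lemma 2 with $x^{(r)}_i=\int\tilde k_i\,dP'$. Since $(1-1/(2n))^n\ge1/2$ and $\binom{n+\Delta}\Delta\le(n+1)^\Delta$, we obtain

$$\mathbb E_\rho\Lambda_\rho(\pi)\le4(n+1)^\Delta L(P^*).$$

The identity $Q_\rho\Lambda_\rho=m\nu$ holds in every order. Therefore

$$\mathbb E(\Lambda^2)=m\sum_\pi\nu(\pi)\,\mathbb E_\rho\Lambda_\rho(\pi)\le4(n+1)^\Delta\,m\,L(P^*).$$

Bounding $L(P^*)$ by Lemma 3 at $(0,\kappa_0)$ gives (8). Using Lemma 3 at $(\sigma,\kappa)$ gives (9). □

**Proof of Corollary 2.** The variable $|S(V_1)|$ has an exponential moment. So for large $R$, (7) holds with probability tending to one. Under the model, $m(\underline V;0,\kappa_0)/m(\underline V)$ has mean one. By (8), the conditional second moment of the normalized weight is then $O_P(\exp\{C(\log n)^{d+1}\})$. Increase $C$ and apply Chebyshev's inequality. □

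**Proof of Corollary 3.** Let $m^*$ be the largest marginal on $G$. By (8), each estimate has variance at most $\varepsilon^3(m^*)^2/|G|$. With probability at least $1-\varepsilon$, all the estimates are therefore within $\varepsilon m^*$ of their targets. On that event the selected marginal is at least $(1-2\varepsilon)m^*$. □

**Proof of Proposition 4.** We exhibit a set of partitions that is likely under the posterior and exponentially unlikely under $Q$.

Sort the data, and label the blocks in order of appearance. Fix two labels $j\ne l$. If both blocks exist before step $r$, use their contents at that time to define

$$\alpha_r=\frac{(n_j-\sigma)\hat g_{C_j}(v_{(r)})}{(n_j-\sigma)\hat g_{C_j}(v_{(r)})+(n_l-\sigma)\hat g_{C_l}(v_{(r)})},\qquad X_r=1\{r\text{ joins }j\}-\alpha_r1\{r\text{ joins }j\text{ or }l\}.$$

Otherwise put $X_r=0$. Under $Q$ these are martingale differences bounded by one.

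Let $M_n(\pi)$ be the maximum of $|\sum_{r=r_1}^{r_2}X_r|$ over $j,l,r_1,r_2$. Azuma's inequality gives $Q(M_n>\varepsilon n)\le2n^4e^{-\varepsilon^2n/2}$. Since $\nu=WQ$,

$$\nu\big(W\le e^{\varepsilon^2n/4},\ M_n>\varepsilon n\big)\le2n^4e^{-\varepsilon^2n/4}.$$

By Lemma 1, it now suffices to show that $\liminf M_n(\pi_n)/n>0$ almost surely under the model.

Condition on $P$, and write $k_j=k(\cdot;\tau_j)$ and $K_j=K(\cdot;\tau_j)$ for $j=1,2$. Almost surely $(\tau_1-\tau_2)\cdot S$ is not constant below $v^\circ$. So neither $k_1/k_2$ nor $K_1/K_2$ is constant there. Choose an interval $[v',v'']$ of the sample space, below $v^\circ$, on which $k_1K_2-k_2K_1$ does not vanish.

Consider the blocks belonging to $\tau_1$ and $\tau_2$, at the steps with $v_{(r)}\in[v',v'']$. By the Glivenko–Cantelli theorem, their sizes are $nP_jK_j(v_{(r)})+o(n)$, uniformly over these steps.

Both block posteriors converge to $\delta_{\theta^\circ}$, uniformly over the same steps. To see this, write the log-likelihood ratio of a block as $\sum_i\log\{k(V_i;\theta)/k(V_i;\theta^\circ)\}$. Every term is nonpositive by (S). Keeping only the terms with $V_i<v'$ and applying the strong law, we find that the sum is eventually at most $-cn$, uniformly for $\theta$ outside a given neighbourhood of $\theta^\circ$. On a sufficiently small neighbourhood of $\theta^\circ$, (10) shows that it is eventually at least $-cn/2$. This proves the convergence.

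The two predictive densities in $\alpha_r$ thus have ratio tending to one. So $\alpha_r$ is uniformly close to $P_1K_1/(P_1K_1+P_2K_2)$, evaluated at $v_{(r)}$. Summing over these steps and using the strong law again,

$$\frac1n\sum_rX_r\to P_1P_2\int_{v'}^{v''}\frac{k_1K_2-k_2K_1}{P_1K_1+P_2K_2}\,dv\ne0. \qquad\square$$

**Proof of Proposition 5.** Put $f(\theta)=k(v;\theta)/k^*(v)$. Then $c\le f\le1$, and $f<1$ almost everywhere because $\log f$ is strictly concave. Let $s=n^{\sigma/(1+\sigma)}$, fix $\varepsilon\in(0,1)$, and let $t=\lceil\varepsilon n\rceil$. We compare the number of blocks $n(\pi_t)$ under $Q$ and under $\nu$. The constants do not depend on $\varepsilon$.

*Under $Q$.* Step $r+1$ opens a new block with probability at least $cw_0$. By (4) and the inequality $w_0\ge1-rw_1$,

$$2w_0\ge\inf_{u>0}\Big\{\frac1{1+u}+\frac\kappa r\,u(1+u)^{\sigma-1}\Big\}\ge c\,r^{-1/(1+\sigma)}.$$

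For the last bound, treat $u\le r^{1/(1+\sigma)}$ and $u>r^{1/(1+\sigma)}$ separately. Hence $n(\pi_t)$ stochastically dominates a binomial variable with mean $ct^{\sigma/(1+\sigma)}$. For a small constant $c_1$, Chernoff's bound gives

$$Q\{n(\pi_t)\le y\}\le e^{-y/4},\qquad y=c_1\varepsilon^{\sigma/(1+\sigma)}s. \tag{18}$$

*The posterior of $U_n$.* On $\{T\le\eta s\}$,

$$\Big(\int f\,dP\Big)^n\le\exp\Big\{-\frac n{\eta s}\int(1-f)\,d\mu\Big\}.$$

The prior mean of the right side is

$$\exp\Big[-\int\Psi\Big\{\frac{n(1-f)}{\eta s}\Big\}dP_0\Big]\le Ce^{-c\eta^{-\sigma}s}.$$

Lemma 3 with one atom gives $\mathbb E(\int f\,dP)^n\ge e^{-Cs}$. So for a small fixed $\eta$, the posterior probability of $\{T\le\eta s\}$ tends to zero. Since $U_n=\Gamma_n/T$ and $(n/s)^\sigma=s$, we have $(1+U_n)^\sigma\le Cs$ with posterior probability tending to one.

*Under $\nu$, given $U_n=u$.* Let $N_\ell$ be the number of blocks of size $\ell$. By (3), the configuration $(N_\ell)$ has probability proportional to $\prod_\ell(\lambda a_\ell z_\ell)^{N_\ell}/N_\ell!$, where

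$$\lambda=\kappa(1+u)^\sigma,\qquad a_\ell=\frac{\Gamma(\ell-\sigma)}{\Gamma(1-\sigma)\,\ell!}\asymp\ell^{-1-\sigma},\qquad z_\ell=\int f^\ell dP_0 .$$

Set aside one largest block, of size $M$, and let $N'_\ell$ count the remaining blocks of size $\ell$. If $N'_\ell\ge1$, merge one of them with the block set aside. For fixed $\ell$ this map on configurations is injective, because the merged block is the unique largest one. The ratio of the probabilities before and after merging is

$$\frac{\lambda a_\ell}{N_MN'_\ell}\cdot\frac{a_M}{a_{M+\ell}}\cdot\frac{z_\ell z_M}{z_{M+\ell}}\le\frac{C\lambda a_\ell}{N'_\ell}.$$

Here we used $\ell\le M$, and $z_\ell z_M\le z_{M+\ell}$, which follows from Hölder's inequality. Summing over configurations gives $\mathbb E(N'_\ell\mid u,\underline v)\le C\lambda a_\ell$.

The posterior is exchangeable, so a block of size $\ell$ meets the first $t$ indices with probability at most $\min(1,\ell t/n)$. Hence

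$$\mathbb E\{n(\pi_t)\mid u,\underline v\}\le1+C\lambda\sum_\ell\ell^{-1-\sigma}\min(1,\ell t/n)\le1+C(1+u)^\sigma(t/n)^\sigma .$$

Markov's inequality now gives $\nu\{n(\pi_t)>y\}\le C\varepsilon^{\sigma^2/(1+\sigma)}+o(1)$. Combining this with (18),

$$\nu(W\le nB_n)\le C\varepsilon^{\sigma^2/(1+\sigma)}+o(1)+nB_ne^{-y/4}.$$

The last term tends to zero when $\log B_n=o(s)$. Let $\varepsilon\downarrow0$ and apply Lemma 1. □

## References

Alimohammadi, Y., Diaconis, P., Roghani, M. and Saberi, A. (2021). Sequential importance sampling for estimating expectations over the space of perfect matchings. arXiv:2107.00850.

Argiento, R., Guglielmi, A. and Pievatolo, A. (2008). Bayesian density estimation and model selection using nonparametric hierarchical mixtures. Preprint, IMATI-CNR and Politecnico di Milano.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika*, **110**, 551–558.

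Basu, S. and Chib, S. (2003). Marginal likelihood and Bayes factors for Dirichlet process mixture models. *J. Amer. Statist. Assoc.*, **98**, 224–235.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, **35**, 193–205.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, **28**, 1099–1135.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory*, **36**, 453–471.

Cover, T. M. (1991). Universal portfolios. *Math. Finance*, **1**, 1–29.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. Ser.* B, **39**, 1–38.

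Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233–1263.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Ishwaran, H. and James, L. F. (2003). Generalized weighted Chinese restaurant processes for species sampling mixture models. *Statistica Sinica*, **13**, 1211–1235.

James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.*, **36**, 76–97.

Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.*, **89**, 278–288.

Liu, J. S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.*, **24**, 911–930.

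Lo, A. Y., Brunner, L. J. and Chan, A. T. (1996). Weighted Chinese restaurant processes and Bayesian mixture models. Research report, Hong Kong University of Science and Technology.

MacEachern, S. N., Clyde, M. and Liu, J. S. (1999). Sequential importance sampling for nonparametric Bayes models: the next generation. *Canad. J. Statist.*, **27**, 251–267.
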